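\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\at}{\mathfrak{o}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}
\title{Normal approximation for functions of hidden Markov models without logarithmic loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the Kolmogorov and Wasserstein distances between a function of a hidden Markov model and the normal law, using fourth moments of its first and second order differences. The hidden chain is assumed to have an aperiodic atom, with return and hitting times having moments of order $r\in[2,3]$ and $r-1$. The bound is normalized by the mean conditional variance given the chain, or by the variance itself when the chain is finite and irreducible. For $r=3$, and emission densities bounded above and below, it removes the logarithms from the rates of Houdr\'e and Kerchev for Voronoi approximation and for covering processes with bounded grains. For the latter we show that the variance is linear, that the rate is $n^{1-r/2}$, and that this exponent is sharp.
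\end{abstract}

\section{Introduction}

Let $Z=(Z_i)_{i\ge1}$ be a Markov chain, and let $X=(X_1,\dots,X_n)$ be observations which, given $Z$, are independent, the law of $X_i$ being determined by $Z_i$. The pair $(Z,X)$ is a hidden Markov model. For a statistic $W=f(X)$ with variance $\sigma^2\in(0,\infty)$, put $\widehat W=(W-\E W)/\sigma$, and let $\N$ be standard normal. We estimate
\[
d_K(\widehat W,\N)=\sup_{t}|\P(\widehat W\le t)-\P(\N\le t)|,\qquad
d_W(\widehat W,\N)=\sup_{h\in \mathrm{Lip}(1)}|\E h(\widehat W)-\E h(\N)|,
\]
and write $\dd(W)$ for the larger of the two.

For independent observations, Chatterjee~\cite{C} bounded $d_W$ through difference operators, and Lachi\`eze-Rey and Peccati~\cite{LRP} did so for $d_K$. Shao and Zhang~\cite{SZ1,SZ2} reduced such bounds to two variance terms. For iid points, rates without logarithms are known for covering processes~\cite{GP,LRP} and for stabilizing functionals, including Voronoi approximation~\cite{LSY}.

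Houdr\'e and Kerchev~\cite{HK} treated hidden Markov models with a finite, irreducible and aperiodic chain. Their main result, Proposition 2.1, writes $W$ as a function of auxiliary independent variables and applies~\cite{C,LRP} to that function. For the covered volume and the number of isolated grains of a covering process they deduce
\begin{equation}\label{eq:HK}
d_K(\widehat W,\N)\le C\Big(\frac{n(\ln n)^3}{\sigma^3}+\frac{\sqrt n(\ln n)^4}{\sigma^2}\Big),
\end{equation}
and leave the order of $\sigma$ open. For the Voronoi approximation of a set in $[0,1]^d$ whose boundary has codimension $\alpha$, their rate is $(\ln n)^{3+\alpha/d+\epsilon}n^{-1/2+\alpha/(2d)}$. Logarithms also appear under exponential mixing in~\cite{BGT,WH}, for statistics close to a sum, and in~\cite{CXY}, for geometric statistics of stationary point processes. Under polynomial mixing, \cite{WH,CXY} lose a power of $n$. For additive functionals of a discrete chain, in contrast, Bolthausen~\cite{B1} obtained the rate $n^{-1/2}$ from third moments of the excursions.

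We prove a bound for general $f$, stated through the differences of $f$ itself, in which the dependence costs only a constant when the return time to an aperiodic atom has three moments and its hitting time has two. Theorem~\ref{thm:main} gives this bound, and its version for $r\in[2,3]$ moments, normalized by $\E\Var(W|Z)$. Theorem~\ref{thm:finite} gives it with the normalization $\sigma^2$ for the finite chains of~\cite{HK}. When the emission densities are bounded above and below, as in~\cite{HK}, the consequences are as follows.
\begin{itemize}
\item For covering processes whose grains lie in a fixed ball and have volume bounded below, both variances are of order $n$ and the rate is $n^{1-r/2}$. The exponent is sharp for every $r$. In particular finite chains give $n^{-1/2}$, and no moment of order less than three guarantees this rate.
\item For Voronoi approximation, under the boundary conditions of~\cite{HK}, the rate is $n^{-1/2+\alpha/(2d)}$ as soon as $r\ge(3d-\alpha)/(d+\alpha)$.
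\end{itemize}

The proof conditions on the hidden chain. Section~\ref{s:stein} states the bounds and shows that $W$ is nearly normal given $Z$. This normal component smooths the test function, so that $\E[W|Z]$ need only be approximated against smooth functions. That is done in Section~\ref{s:bounds}, with a martingale which reveals one whole excursion at a time. Section~\ref{s:app} contains the applications and the lower bounds.

\section{Normal approximation via Stein's method}\label{s:stein}

The chain $Z$ is time homogeneous with values in $\cS$, and the observations take values in $E$; both spaces are standard Borel. Given $Z$, the variable $X_i$ has law $m_{i,Z_i}$, where $s\mapsto m_{i,s}$ is a probability kernel which may depend on $i$ and $n$. For any $z\in\cS^n$, let $\P_z=\bigotimes_i m_{i,z_i}$, and set
\[
g(z)=\E_zf(X),\qquad v(z)=\Var_zf(X),\qquad \bar v=\E v(Z)=\E\Var(W|Z).
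\]
For $2\le r\le3$, the assumption on the chain is the following.
\begin{itemize}
\item[$(H_r)$] There is a measurable set $\at\subseteq\cS$, the atom, from every point of which the chain has the same transition law $\nu$. The return time $\tau$ from $\at$ to $\at$ is aperiodic and $\E\tau^r<\infty$. The hitting time $\tau_0=\inf\{i\ge1:Z_i\in\at\}$ satisfies $\E\tau_0^{r-1}<\infty$.
\end{itemize}

Fix a point $*\in E$; in the applications it is an added point which means ``absent''. Let $f_i(x)$ be the value of $f$ after $x_i$ is replaced by $*$, and put
\[
D_if=f-f_i,\qquad D_{ij}f=D_iD_jf\quad(i\ne j).
\]
Call a random vector $Y\in E^n$ \emph{$q$-admissible} if its coordinates are independent, at most $q$ of them are \emph{frozen} at deterministic values, and every other $Y_k$ has law $m_{k,s_k}$ for some $s_k\in\cS$. An \emph{envelope of order $q$} for $f$ is a family of nonnegative measurable functions $a_i,b_{ij}$ such that
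\begin{equation}\label{eq:env}
\|D_if(Y)\|_4\le a_i(x),\qquad \|D_{ij}f(Y)\|_4\le b_{ij}(x,y)
\end{equation}
for every $q$-admissible $Y$ with $Y_i$ frozen at $x$ and, in the second inequality, $Y_j$ frozen at $y$. Conditions of this kind are used for independent input in~\cite{LPS,LSY}. Define
\begin{gather*}
A_i=\sup_s\|a_i\|_{L^1(m_{i,s})},\qquad \bar a=\max_i\sup_s\|a_i\|_{L^2(m_{i,s})},\\
\gamma_i=\sup_{z}\Big\|a_i(X_i)^2+\sum_{j\ne i}\big(a_j(X_j)+\bar a\big)b_{ij}(X_i,X_j)\Big\|_{L^2(\P_z)},\qquad
\Gamma=\Big(\sum_{i=1}^n\gamma_i^2\Big)^{1/2}.
\end{gather*}
These quantities involve independent variables only.

\begin{thm}\label{thm:main}
Assume $(H_r)$, and let $f$ have an envelope of order $3$ with $\Gamma<\infty$. Then $\sigma^2\le Cn\bar a^2$ and, if $\bar v>0$,
\begin{equation}\label{eq:main}
\dd(W)\le C\Big(\frac{\Gamma}{\bar v}+\frac1{\bar v^{\,r/2}}\sum_{i=1}^nA_i^r\Big).
\end{equation}
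The constant $C$ depends only on $r$, the law of $\tau$ and an upper bound for $\E\tau_0^{r-1}$.
\end{thm}

\begin{thm}\label{thm:finite}
Let $\cS$ be finite, and let $Z$ have an irreducible aperiodic transition matrix $P$ and any initial law. There are $q$ and $C$, depending only on $P$, such that if $f$ has an envelope of order $q$ with $\Gamma<\infty$, and $\sigma>0$, then
\[
\dd(W)\le C\Big(\frac{\Gamma}{\sigma^2}+\frac1{\sigma^3}\sum_{i=1}^nA_i^3\Big).
\]
\end{thm}

\begin{rem}
(i) Every single state is an atom, and a finite irreducible aperiodic chain satisfies $(H_3)$. A strongly aperiodic Harris chain acquires an aperiodic atom by splitting~\cite{N}, which changes neither $W$ nor $\bar v$. In the stationary Harris case $\P(\tau_0=k)=\P(\tau\ge k)/\E\tau$, so the condition on $\tau_0$ follows from the one on $\tau$.

(ii) Theorem~\ref{thm:finite} allows $X=Z$, for which $\bar v=0$. If $\|D_if\|_\infty\le a$ and $\sum_{j\neq i}\|D_{ij}f\|_\infty\le b$ for all $i$, it reads $\dd(W)\le C(\sqrt n\,a(a+b)/\sigma^2+na^3/\sigma^3)$.
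\end{rem}

\subsection{Conditioning on the hidden chain}

Fix an envelope of order $3$ with $\Gamma<\infty$, and fix $z\in\cS^n$. In this subsection $X$ and $X'$ are independent with law $\P_z$. Let $\xi_j=(X_j,X_j')$, let $X^j$ be $X$ with $X_j$ replaced by $X_j'$, and put
\[
\Delta_jF=F(X)-F(X^j),\qquad G_jF=\E[\Delta_jF\,|\,\xi_1,\dots,\xi_j].
\]
Since $\Delta_jf=\Delta_jD_jf\in L^4$, telescoping gives $f(X)-f(X')\in L^4$, and so $f(X)\in L^4$.

Both $\Delta_jF$ and $G_jF$ change sign when $X_j$ and $X_j'$ are exchanged, and $\E[G_jF|X]$ is the $j$th increment of the Doob martingale of $F(X)$. Hence, for square integrable $F$ and $H$,
\begin{equation}\label{eq:cov}
\Cov_z(F,H)=\sum_j\E[G_jF\cdot H(X)]=\frac12\sum_j\E[G_jF\,\Delta_jH].
\end{equation}

Let $\hat a_j=a_j(X_j)+a_j(X_j')$ and $\hat b_{ij}=b_{ij}(X_i,X_j)+b_{ij}(X_i,X_j')$. Then
\begin{equation}\label{eq:hat}
\|\hat a_i^2\|_2\le4\gamma_i,\qquad \Big\|\sum_{j\ne i}\hat a_j\hat b_{ij}\Big\|_2\le4\gamma_i.
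\end{equation}
Indeed, the second sum expands into four sums, two of which have norm at most $\gamma_i$ by definition. The other two have the law of $\sum_{j}a_j(X_j')b_{ij}(X_i,X_j)$. By Minkowski's inequality given $X$, their norm is at most $\bar a\|\sum_jb_{ij}(X_i,X_j)\|_2\le\gamma_i$.

Conditionally on $\xi_i,\xi_j,\xi_k$, for any $i,j,k$, the envelope gives
\begin{equation}\label{eq:cond}
\|\Delta_jf\|_4\le\hat a_j,\qquad\|\Delta_jf_i\|_4\le\hat a_j,\qquad\|\Delta_jD_if\|_4\le\hat b_{ij}\quad(j\ne i).
\end{equation}
By Jensen's inequality and the independence of the $\xi_l$, the first two bounds also hold with $G_j$ in place of $\Delta_j$, and so does the third when $i<j$.

The next lemma rests on the monotonicity argument of Shao and Zhang~\cite{SZ1,SZ2}, which we reproduce.

\begin{lem}\label{lem:ind}
If $v(z)>0$, then $\dd(f(X))\le30\,\Gamma/v(z)$ under $\P_z$.
\end{lem}

\begin{proof}
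Normalize so that $W=f(X)$ has mean $0$ and variance $1$. Let
\[
U=\sum_jG_jf\,\Delta_jf,\qquad U'=\sum_j|G_jf|\,\Delta_jf.
\]
Then $\E U=2$ by~\eqref{eq:cov}, and $\E U'=0$ by antisymmetry. Let $\psi$ be the usual solution of Stein's equation $\psi'(w)-w\psi(w)=h(w)-\E h(\N)$. By~\eqref{eq:cov},
\[
\E h(W)-\E h(\N)=\E[\psi'(W)(1-U/2)]-\mathcal R(\psi'),
\]
where
\[
\mathcal R(\chi)=\frac12\sum_j\E\Big[G_jf\int_{-\Delta_jf}^0\big(\chi(W+t)-\chi(W)\big)\,dt\Big].
\]
For $\chi$ bounded and nondecreasing, antisymmetry gives
\[
|\mathcal R(\chi)|\le\frac12\sum_j\E\big[|G_jf|\,\Delta_jf\,\big(\chi(W)-\chi(W-\Delta_jf)\big)\big]=\E[\chi(W)U'].
\]
We use the properties of $\psi$ in~\cite[Lemmas 2.3 and 2.4]{CGS}. If $h=\one_{(-\infty,t]}$, then $|\psi'|\le1$, and $w\psi(w)$ is nondecreasing and bounded by $1$ in absolute value. Up to a constant, $\psi'(w)$ equals $w\psi(w)-\one_{w>t}$, so $|\mathcal R(\psi')|\le2\E|U'|$. If $h\in\mathrm{Lip}(1)$, then $|\psi'|\le1$ and $|\psi''|\le2$, so
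$|\mathcal R(\psi')|\le\frac12\sum_j\E[|G_jf|(\Delta_jf)^2]=\E[WU']\le\|U'\|_2$. Therefore
\[
\dd(W)\le\tfrac12\sqrt{\Var U}+2\sqrt{\Var U'}.
\]

It remains to show that both variances are at most $144\,\Gamma^2$. Let $\theta$ be the identity or the absolute value, and let $S=\sum_j\theta(G_jf)\Delta_jf$. The variable
\[
S_i=\sum_{j<i}\theta(G_jf)\Delta_jf_i+\sum_{j>i}\theta(G_jf_i)\Delta_jf_i
\]
does not depend on $\xi_i$. By the Efron--Stein inequality, $\Var S\le\sum_i\E(S-S_i)^2$. Write $S-S_i=\sum_jR_j$, term by term. Then $|R_i|=|G_if\,\Delta_if|$ and, for $j\ne i$,
\[
|R_j|\le|G_jf|\,|\Delta_jD_if|+\one_{j>i}\,|G_jD_if|\,|\Delta_jf_i|.
\]
By~\eqref{eq:cond}, the conditional $L^2$ norm of $R_j$ given $\xi_i,\xi_j,\xi_k$ is at most $\hat a_i^2$ if $j=i$, and at most $2\hat a_j\hat b_{ij}$ otherwise. Apply the conditional Cauchy--Schwarz inequality to each $\E[R_jR_k]$, and then~\eqref{eq:hat}, to get
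\[
\E(S-S_i)^2\le\E\Big(\hat a_i^2+2\sum_{j\ne i}\hat a_j\hat b_{ij}\Big)^2\le144\,\gamma_i^2.\qedhere
\]
\end{proof}

Say that $F:\cS^n\to\mathbb R$ \emph{has differences} $(c_i)$ if changing only its $i$th argument changes it by at most $c_i$. Such sequences, as well as $(A_i)$ and $(\gamma_i)$, are extended by $0$ for $i>n$.

\begin{lem}\label{lem:diff}
(i) The function $g$ has differences $(2A_i)$, the function $v$ has differences $(10\gamma_i)$, and $v\le n\bar a^2$.

(ii) Fix $k$ and $s,s'\in\cS$. The function $g|_{z_k=s}-g|_{z_k=s'}$ has differences $(\beta_j)$ with $\bar a\sum_j\beta_j\le4\gamma_k$.
\end{lem}

\begin{proof}
(i) The law of $f_i(X)$ does not depend on $z_i$, and $|\E_zD_if|\le A_i$. This proves the claim on $g$. Next, $\Var_zD_if\le\E a_i(X_i)^2\le\gamma_i$. Since $G_if_i=0$, \eqref{eq:cov}--\eqref{eq:cond} give
\[
|\Cov_z(f_i,D_if)|\le\frac12\sum_{j\ne i}\E[\hat a_j\hat b_{ij}]\le2\gamma_i.
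\]
Thus $|v(z)-\Var_zf_i|\le5\gamma_i$, and $v$ has differences $(10\gamma_i)$. The Efron--Stein inequality gives $v(z)\le\sum_i\E_z(D_if)^2\le n\bar a^2$.

(ii) For $j\ne k$, let $B_j(s)=\sup_{t\in\cS}\iint b_{kj}\,dm_{k,s}\,dm_{j,t}$. The function $f-D_{kj}f$ is a sum of terms each missing $x_k$ or $x_j$. A mixed difference of $g$ in $z_k$ and $z_j$ is therefore a signed sum of four expectations of $D_{kj}f$, and we may take $\beta_j=2B_j(s)+2B_j(s')$ and $\beta_k=0$. In the definition of $\gamma_k$ the coordinates $z_j$ can be chosen separately, so $\bar a\sum_{j\ne k}B_j(s)\le\gamma_k$ for every $s$.
\end{proof}

\section{Quantitative bounds for the hidden chain}\label{s:bounds}

Until Section~\ref{s:finite}, we assume $(H_r)$, and $C$ denotes constants as in Theorem~\ref{thm:main}.

\subsection{Bounds on the martingale increments}

Let $\zeta,\zeta'$ be independent copies of the chain, with $\zeta_1,\zeta_1'$ both of law $\nu$ or both distributed as $Z_1$. Let $e=(\zeta_1,\dots,\zeta_{|e|})$ be the path of $\zeta$ up to its first visit to $\at$, so that $|e|$ is distributed as $\tau$ or as $\tau_0$. Put
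\[
T=\inf\{l\ge1:\zeta_l\in\at,\ \zeta_l'\in\at\},\qquad w_l=\P(T\ge l\,|\,e),\qquad\bar T=\sum_{l\ge1}w_l=\E[T|e].
\]
We need a classical estimate on the coupling of renewal processes; see~\cite{L}.

\begin{lem}\label{lem:couple}
$\bar T\le C|e|$.
\end{lem}

\begin{proof}
Given $e$ and its analogue $e'$ for $\zeta'$, the visits to $\at$ form two independent renewal processes, started at $|e|$ and $|e'|$. By the renewal theorem, there are $k_0\ge1$ and $\delta>0$ such that a process started at $s$ visits any given $t\ge s+k_0$ with probability at least $\delta$. Splitting according to the last visit before $t$ shows that its first visit to $[t,\infty)$ overshoots $t$ by at most $\sum_{l\ge1}\E(\tau-l)^+\le\E\tau^2$ in mean.

Suppose that the processes have been revealed up to visits at times $s\le t$. Run the one at $t$ until its first visit $t'\ge t+k_0$, and then the other until its first visit $s'\ge t'$. Given the past, $s'=t'$ with probability at least $\delta$, and $s'-t$ has mean at most $k_0+2\E\tau^2$. Repeating from $t'\le s'$ until the first success gives
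\[
\E[T|e,e']\le|e|+|e'|+(k_0+2\E\tau^2)/\delta.
\]
Finally, $\E|e'|\le C$ and $|e|\ge1$.
\end{proof}

Let $\cG_0$ be trivial. For $i\ge1$, let $\cG_i$ be the $\sigma$-field of the chain up to the stopping time $\inf\{k\ge i:Z_k\in\at\}$. A bounded measurable $F=F(Z_1,\dots,Z_n)$ is $\cG_n$-measurable, so
\[
F-\E F=\sum_{i=0}^{n-1}\eta_i,\qquad\eta_i=\E[F|\cG_{i+1}]-\E[F|\cG_i].
\]
For $i\ge1$, start $\zeta,\zeta'$ from $\nu$ and define, for all $z_1,\dots,z_i\in\cS$,
\begin{multline*}
L_iF(z_1,\dots,z_i;e)\\=\E\big[F(z_1,\dots,z_i,\zeta_1,\dots,\zeta_{n-i})-F(z_1,\dots,z_i,\zeta_1',\dots,\zeta_{n-i}')\,\big|\,e\big].
\end{multline*}
If $Z_i\notin\at$, the stopping times defining $\cG_i$ and $\cG_{i+1}$ coincide. If $Z_i\in\at$, then $\cG_{i+1}$ reveals the next excursion $e_i$, whose conditional law given $\cG_i$ is that of $e$. Hence
\begin{equation}\label{eq:eta}
\eta_i=\one_{Z_i\in\at}\,L_iF(Z_1,\dots,Z_i;e_i),\qquad i\ge1.
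\end{equation}
Likewise $\eta_0$ is distributed as $L_0F(e)$, defined by starting $\zeta,\zeta'$ from the law of $Z_1$.

Since $T\ge|e|$, replacing $\zeta_l'$ by $\zeta_l$ for all $l>T$ does not change the law of $(e,\zeta')$. Consequently, if $F$ has differences $(c_i)$,
\begin{equation}\label{eq:L}
|L_iF|\le\sum_{l\ge1}c_{i+l}\,w_l.
\end{equation}
Variance and moment bounds for Lipschitz functions of slowly mixing chains and maps were obtained by related martingale arguments in~\cite{CR,GM}. We use the following form.

\begin{prop}\label{prop:incr}
If $F$ is measurable with differences $(c_i)$, and $2\le p\le r$, then $\sum_i\E|\eta_i|^p\le C\sum_ic_i^p$. In particular, $\Var F(Z)\le C\sum_ic_i^2$.
\end{prop}

\begin{proof}
By~\eqref{eq:L} and Jensen's inequality, $|L_iF|^p\le\bar T^{p-1}\sum_lc_{i+l}^pw_l$. With Lemma~\ref{lem:couple},
\[
\sum_{i\ge1}\E|\eta_i|^p\le\E\bar T^p\sum_kc_k^p\le C\,\E\tau^p\sum_kc_k^p.
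\]
For $i=0$, the bound $w_l\le1$ gives $\E|\eta_0|^p\le C\,\E\tau_0^{p-1}\sum_kc_k^p$.
\end{proof}

\subsection{Bounds on the variance terms}

From now on, the $\eta_i$ are the increments of $F=g$, and $V=\sum_{i=0}^{n-1}\E[\eta_i^2|\cG_i]$.

\begin{prop}\label{prop:var}
$\Var v(Z)+\Var V\le C\,\Gamma^2$.
\end{prop}

\begin{proof}
The bound for $v(Z)$ follows from Lemma~\ref{lem:diff} and Proposition~\ref{prop:incr}. By~\eqref{eq:eta}, $V$ is the value at $Z$ of the function
\[
z\longmapsto\E\eta_0^2+\sum_{i=1}^{n-1}\one_{z_i\in\at}\,\E\big[L_ig(z_1,\dots,z_i;e)^2\big].
\]
Let $\bar w_l=\E[\bar Tw_l]$, for chains started from $\nu$, so that $\sum_l\bar w_l=\E\bar T^2\le C$. Change $z_k$ from $s$ to $s'$. The terms with $i<k$ are unaffected. By~\eqref{eq:L} and $A_j^2\le\gamma_j$, the term $i=k$ always lies between $0$ and $4\sum_l\gamma_{k+l}\bar w_l$.

For $i>k$, we have $|L_ig|\le2\bar a\bar T$. By Lemma~\ref{lem:diff}(ii), the linearity of $L_i$ and~\eqref{eq:L}, $L_ig$ changes by at most $\sum_l\beta_{i+l}w_l$. So the $i$th term changes by at most $4\bar a\sum_l\beta_{i+l}\bar w_l$, and these bounds sum over $i$ to at most $16\gamma_k\sum_l\bar w_l$.

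The function therefore has differences $c_k=4\sum_l\gamma_{k+l}\bar w_l+C\gamma_k$. Minkowski's inequality gives $\sum_kc_k^2\le C\Gamma^2$, and Proposition~\ref{prop:incr} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\sigma_g^2=\Var g(Z)=\E V$. By Lemma~\ref{lem:diff} and Proposition~\ref{prop:incr}, $\sigma^2=\bar v+\sigma_g^2\le Cn\bar a^2$.

Assume that $\E W=0$. Let $h$ be either an indicator $\one_{(-\infty,y]}$, with $\kappa=1$, or an element of $\mathrm{Lip}(1)$, with $\kappa=\sqrt{\bar v}$. The function $u(x,t)=\E h(x+\sqrt t\,\N)$ satisfies $u_t=u_{xx}/2$. Differentiating the Gaussian density gives
\begin{equation}\label{eq:heat}
|u_{xx}|\le C\kappa/\bar v,\qquad|u_{xxx}|\le C\kappa/\bar v^{3/2}\qquad\text{for }t\ge\bar v/2.
\end{equation}

First, for every $z$,
\[
|\E_zh(W)-u(g(z),\bar v)|\le C\kappa\,\frac{\Gamma+|v(z)-\bar v|}{\bar v}.
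\]
If $v(z)\ge\bar v/2$, Lemma~\ref{lem:ind} compares $\E_zh(W)$ with $u(g(z),v(z))$, and~\eqref{eq:heat} compares the latter with $u(g(z),\bar v)$. Otherwise the left-hand side is at most $2\kappa$, while $|v(z)-\bar v|\ge\bar v/2$. By Proposition~\ref{prop:var},
\begin{equation}\label{eq:step1}
|\E h(W)-\E u(g(Z),\bar v)|\le C\kappa\,\Gamma/\bar v.
\end{equation}

Next we use Lindeberg's replacement for martingales, in the spirit of~\cite{B2}. Put
\[
\sigma_i^2=\E[\eta_i^2|\cG_i],\qquad M_i=\sum_{j<i}\eta_j,\qquad t_i=\bar v+\Big(\sigma_g^2-\sum_{j<i}\sigma_j^2\Big)^+,\qquad\theta_i=t_i-t_{i+1}.
\]
Then $M_i$, $t_{i+1}$ and $\theta_i$ are $\cG_i$-measurable, $0\le\theta_i\le\sigma_i^2$, and
\[
t_0=\sigma^2,\qquad M_n=g(Z),\qquad t_n-\bar v=(\sigma_g^2-V)^+,\qquad\sum_i(\sigma_i^2-\theta_i)=(V-\sigma_g^2)^+.
\]
With $\N$ independent of $Z$, we have $u(M_i,t_i)=\E[u(M_i+\sqrt{\theta_i}\,\N,t_{i+1})|\cG_i]$. Expand $u(\cdot,t_{i+1})$ to second order at $M_i$, with the increments $\eta_i$ and $\sqrt{\theta_i}\,\N$. By~\eqref{eq:heat}, the remainder for an increment $x$ is at most
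\[
C\kappa\min\big(x^2/\bar v,\ |x|^3/\bar v^{3/2}\big)\le C\kappa|x|^r/\bar v^{\,r/2}.
\]
Since $\theta_i^{r/2}\le\sigma_i^r\le\E[|\eta_i|^r|\cG_i]$, it follows that
\[
|\E u(M_{i+1},t_{i+1})-\E u(M_i,t_i)|\le C\kappa\Big(\frac{\E(\sigma_i^2-\theta_i)}{\bar v}+\frac{\E|\eta_i|^r}{\bar v^{\,r/2}}\Big).
\]
Sum over $i$, and use $|u(M_n,t_n)-u(M_n,\bar v)|\le C\kappa(\sigma_g^2-V)^+/\bar v$, to obtain
\begin{equation}\label{eq:step2}
|\E u(g(Z),\bar v)-\E h(\sigma\N)|\le C\kappa\Big(\frac{\E|V-\sigma_g^2|}{\bar v}+\frac{\sum_i\E|\eta_i|^r}{\bar v^{\,r/2}}\Big).
\end{equation}
Here $\E|V-\sigma_g^2|\le C\Gamma$ and $\sum_i\E|\eta_i|^r\le C\sum_iA_i^r$, by Propositions~\ref{prop:var} and~\ref{prop:incr}. Adding~\eqref{eq:step1} and~\eqref{eq:step2} gives the bound on $d_K$. For $d_W$, divide by $\sigma\ge\sqrt{\bar v}$.
\end{proof}

\subsection{Finite state spaces}\label{s:finite}

For a finite chain we condition on less than all of $Z$, so that a fixed fraction of the variance remains. The maximal correlation estimate in the next proof is a form of interlaced $\rho$-mixing, a property proved for stationary chains of this kind by Bradley~\cite{Br}. We derive it by Dobrushin's contraction argument. Let $\pi$ be the stationary law, and fix $L$ such that $|P^L(s,s')/\pi(s')-1|\le1/16$ for all $s,s'$.

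\begin{lem}\label{lem:skel}
Let $Y_k=Z_{1+kL}$ for $1\le k\le2n$. Let $\mathcal A$ and $\mathcal B$ be generated by the $Y_k$ with $k$ odd and with $k$ even. For any square integrable $W$, one of $\E\Var(W|\mathcal A)$ and $\E\Var(W|\mathcal B)$ is at least $\frac14\Var W$.
\end{lem}

\begin{proof}
Given the $Y_k$ of one parity, those of the other parity are independent, and the law of each depends only on its at most two neighbours. This law is proportional to $\pi$ times a weight in $[(15/16)^2,(17/16)^2]$, so it dominates $(15/17)^2\pi\ge\frac34\pi$. Any two such laws are thus within $1/4$ in total variation.

Let $\ell(F)$ be the largest change in $F$ caused by changing one coordinate. It follows that $\ell(\E[F|\mathcal B])\le\ell(F)/2$ for $\mathcal A$-measurable $F$, and symmetrically. The operator $F\mapsto\E[\E[F|\mathcal B]|\mathcal A]$ is self-adjoint on the finite-dimensional space of centered $\mathcal A$-measurable functions, where $\ell$ is a norm. So its eigenvalues are at most $1/4$. Hence $|\E FG|\le\frac12\|F\|_2\|G\|_2$ for centered $F$ and $G$ measurable with respect to $\mathcal A$ and $\mathcal B$.

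Center $W$, and take $F=\E[W|\mathcal A]$, $G=\E[W|\mathcal B]$ and $\Sigma=\|F\|_2^2+\|G\|_2^2$. Then
\[
\Sigma=\E[W(F+G)]\le\|W\|_2\sqrt{3\Sigma/2}.
\]
Thus $\Sigma\le\frac32\Var W$, and one of $\|F\|_2^2$, $\|G\|_2^2$ is at most $\frac34\Var W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\Lambda=2L+1$ and $q=3\Lambda$. Let $t_1<t_2<\cdots$ be all the times $1+kL$, $k\ge1$, of the parity provided by Lemma~\ref{lem:skel}. Put $t_0=0$, let $Z_0$ be any fixed state, and set
\[
I_k=(t_{k-1},t_k]\cap\{1,\dots,n\},\qquad\tilde Z_k=(Z_{t_{k-1}},Z_{t_k}),\qquad\tilde X_k=(X_i)_{i\in I_k}.
\]
Pad the nonempty blocks with $*$, so that they lie in $E^\Lambda$, with distinguished point $(*,\dots,*)$.

The chain $\tilde Z$ is irreducible and aperiodic on $\cS^2$, and satisfies $(H_3)$ with constants depending only on $P$. Given $\tilde Z$, the blocks are independent. The law of $\tilde X_k$ depends only on $k$ and $\tilde Z_k$, and is a mixture of products $\bigotimes_{i\in I_k}m_{i,s_i}$. So $(\tilde Z,\tilde X)$ is a hidden Markov model. Since $t_n\ge n$, the Markov property and Lemma~\ref{lem:skel} give $\E\Var(W|\tilde Z)\ge\sigma^2/4$.

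A $3$-admissible vector of blocks is a mixture of $q$-admissible vectors with the same frozen values. Deleting the entries of a block one at a time shows that
\[
\tilde a_k=\sum_{i\in I_k}a_i,\qquad\tilde b_{kl}=\sum_{i\in I_k}\sum_{j\in I_l}b_{ij}
\]
is an envelope of order $3$. For it, $\tilde A_k\le\sum_{i\in I_k}A_i$, and the analogue of $\bar a$ is at most $\Lambda\bar a$. The variable whose norm defines $\tilde\gamma_k$ is at most
\[
\sum_{i\in I_k}\Big(\Lambda a_i^2+\sum_{j\notin I_k}(a_j+\Lambda\bar a)b_{ij}+\sum_{j\notin I_k}\sum_{j'}a_{j'}b_{ij}\Big),
\]
where $j'$ runs over the other indices in the block of $j$. It suffices to bound its norm under each $\P_z$. The first two terms together have norm at most $\Lambda\gamma_i$. Split the third according to the two distinct positions of $j$ and $j'$ within their block. In each part, condition on $X_i$ and on the $X_j$ occurring there. By Minkowski's inequality, the part has norm at most $\bar a\|\sum_jb_{ij}\|_2\le\gamma_i$. Hence $\tilde\gamma_k\le2\Lambda^2\sum_{i\in I_k}\gamma_i$. Now apply Theorem~\ref{thm:main} to $(\tilde Z,\tilde X)$, with $r=3$.
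\end{proof}

\section{Applications}\label{s:app}

We return to the two geometric models of~\cite{HK}. Throughout, the hidden chain does not depend on $n$ and satisfies $(H_r)$. The positive constants $c,C,n_0$ may depend on the parameters of the model but not on $n$. We write $E_n$ for a cube of volume $n$ in $\mathbb R^d$, and $B(x,t)$ for a closed ball.

\subsection{Covering process}

Let $X_i=(C_i,K_i)$ consist of a germ $C_i\in E_n$ and a compact grain $K_i\subseteq B(0,\rho)$ with $\Vol(K_i)\ge V_1$, where $\rho,V_1>0$ are fixed. Assume that under each $m_{i,s}$ the conditional law of $C_i$ given $K_i$ has a density between $c_m/n$ and $c_M/n$ on $E_n$, where $0<c_m\le c_M$. The grains may be deterministic, or random and dependent on the hidden state.

For $i\neq j$, write $i\sim j$ if $(C_i+K_i)\cap(C_j+K_j)\cap E_n\ne\emptyset$. The covered volume and the number of isolated grains are
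\[
f_V=\Vol\Big(E_n\cap\bigcup_i(C_i+K_i)\Big),\qquad f_I=\#\{i:\ i\not\sim j\text{ for all }j\ne i\}.
\]

\begin{thm}\label{thm:cov}
Under these assumptions, for $W=f_V$ or $W=f_I$ and $n\ge n_0$,
\[
cn\le\Var W\le Cn,\qquad\dd(W)\le Cn^{1-r/2}.
\]
Moreover $d_K(\widehat{f_I},\N)\ge cn^{-1/2}$. In particular, under $(H_3)$ this distance is exactly of order $n^{-1/2}$.
\end{thm}

\begin{proof}
A coordinate equal to $*$ is an absent grain. Let $N_i$ be the number of germs in $B(C_i,2\rho)$, including $C_i$. Removing grain $i$ affects only the coverage of $B(C_i,\rho)$ and the isolation of the grains counted by $N_i$. So, for both functionals,
\begin{equation}\label{eq:covenv}
|D_if|\le CN_i,\qquad|D_{ij}f|\le CN_i\,\one_{|C_i-C_j|\le4\rho}.
\end{equation}
In a $3$-admissible vector with coordinate $i$ frozen, $N_i$ is at most $3$ plus a sum of independent indicators of total mean at most $C$. Thus $\|N_i\|_4\le C$, and $a_i=C$, $b_{ij}=C\one_{|C_i-C_j|\le4\rho}$ is an envelope. The same estimate gives $\gamma_i\le C$, so $\Gamma\le C\sqrt n$. By Theorem~\ref{thm:main}, the first two assertions follow once $\bar v\ge cn$.

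Condition on $Z$ and on all the grains. The germs are then independent, with densities between $c_m/n$ and $c_M/n$. Let $k_{ij}=\E[D_{ij}f|C_i,C_j]$. The Hoeffding component of $f$ indexed by $\{i,j\}$ equals that of $k_{ij}$, and so has variance
\[
\E k_{ij}^2-\E\big(\E[k_{ij}|C_i]^2\big)-\E\big(\E[k_{ij}|C_j]^2\big)+(\E k_{ij})^2.
\]
By~\eqref{eq:covenv}, $|k_{ij}|\le C\one_{|C_i-C_j|\le4\rho}$. The two subtracted terms are therefore at most $C/n^2$, and the Cauchy--Schwarz inequality gives $\E k_{ij}^2\ge cn(\E|k_{ij}|)^2$. We claim that
\begin{equation}\label{eq:kij}
\E|k_{ij}|\ge c/n.
\end{equation}
Given this, each of the $\binom n2$ orthogonal components has variance at least $c/n$, and $\bar v\ge cn$.

Let $E_n^-=\{w:B(w,2\rho)\subseteq E_n\}$, whose volume is at least $n/2$ for large $n$. Any prescribed set of germs avoids a given ball of radius $2\rho$ with probability at least $(1-C/n)^n\ge c$. Now $-D_{ij}f_V$ is the volume covered by the grains $i$ and $j$ and by no other. Each $w\in E_n^-$ lies in that set with probability at least $c(c_mV_1/n)^2$. This proves~\eqref{eq:kij} for $f_V$.

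On $\{i\not\sim j\}$, the difference $D_{ij}f_I$ counts the grains $l$ whose neighbours for $\sim$ are exactly $i$ and $j$. Let $p\in K_i$ have the largest first coordinate, and let $p'\in K_j$ have the smallest. Fix $l\neq i,j$. Consider the event that $C_l\in E_n^-$, that no germ other than $C_i,C_j,C_l$ lies in $B(C_l,2\rho)$, and that
\[
C_i+p=C_l+u,\qquad C_j+p'=C_l+u'\qquad\text{for some }u,u'\in K_l\text{ with }u_1<u_1'.
\]
On this event the neighbours of $l$ are $i$ and $j$, and a hyperplane strictly separates the grains $i$ and $j$. The allowed pairs $(u,u')$ form a set of measure $\Vol(K_l)^2/2$, so the event has probability at least $c/n^2$. Summing over $l$ gives $\E[k_{ij}\one_{i\not\sim j}]\ge c/n$, which proves~\eqref{eq:kij} for $f_I$.

The last assertion is the usual lattice argument, as in~\cite{GP}. By Chebyshev's inequality, the integer variable $f_I$ takes some value with probability at least $c/\sqrt n$. The Kolmogorov distance to a continuous law is at least half of that probability.
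\end{proof}

\begin{rem}
In~\cite{HK} only the volumes of the grains are assumed bounded, by $V_2$ say. For $f_V$ one may then take $a_i=V_2$ and $b_{ij}=\Vol((C_i+K_i)\cap(C_j+K_j))$. Since $b_{ij}\le V_2$ and $\E_z[b_{ij}|X_i]\le c_MV_2^2/n$, again $\gamma_i\le C$. Theorem~\ref{thm:finite} thus gives~\eqref{eq:HK} without logarithms under the hypotheses of~\cite{HK}. For $f_I$ we do not treat grains of unbounded diameter. The argument of~\cite{HK} uses that two grains meet with probability $O(1/n)$, which also requires more than a bound on the volumes.
\end{rem}

The exponent in Theorem~\ref{thm:cov} is sharp for $r<3$ as well.

\begin{prop}\label{prop:sharp}
For every $2\le r<3$, there is a covering process satisfying the assumptions of Theorem~\ref{thm:cov} for which
\[
d_K(\widehat{f_V},\N)\ge c\,n^{1-r/2}(\ln n)^{-r-2},\qquad n\ge n_0.
\]
\end{prop}

\begin{proof}
Let $\P(\tau=k)$ be proportional to $k^{-r-1}(\ln(k+1))^{-2}$ for $k\ge1$, and let $\mu=\E\tau>1$. On $\cS=\{0,1,\dots\}$, let the chain start at $0$, jump from $0$ to an independent copy of $\tau-1$, and move from $s\ge1$ to $s-1$. Then $(H_r)$ holds with $\at=\{0\}$. Take $E_n=[0,n]$ and $K_i=[0,1]$. In state $0$ the germ is uniform. In every other state it has density $3/(2n)$ on the left half of $E_n$ and $1/(2n)$ on the right half.

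Let $J=\#\{i\le n:Z_i\ne0\}$. Outside a set of length $2$, a point is uncovered with conditional probability $(1-1/n)^{n-J}(1-(1\pm\frac12)/n)^J$, the sign depending on the half. Uniformly in $Z$, therefore,
\[
g(Z)=nG(J/n)+O(1),\qquad G(t)=1-e^{-1}\cosh(t/2).
\]
Let $\tau_1,\tau_2,\dots$ be the excursion lengths and $S_k$ their partial sums, so that $n-J=\min\{k:S_k\ge n\}$. Put $t_*=1-1/\mu$. Wald's identity and the overshoot bound in Lemma~\ref{lem:couple} give $\E J=nt_*+O(1)$, and Proposition~\ref{prop:incr} gives $\Var J\le Cn$. Hence $\E f_V=nG(t_*)+O(\sqrt n)$.

Let $y=\sqrt n\ln n$ and $k=\lfloor n/\mu-y\rfloor$. If $S_k\ge n$, then $J\ge nt_*+y$. As $G$ is concave and $G'(t_*)<0$, this forces $g(Z)\le\E f_V-2c_1y$ for some $c_1>0$ and large $n$. Since $v(Z)\le Cn$, the conditional Chebyshev inequality yields
\[
\P(f_V\le\E f_V-c_1y)\ge\tfrac12\P(S_k\ge n).
\]
For $j\le k$, consider the event that $\tau_j$ is the only one of $\tau_1,\dots,\tau_k$ exceeding $4\mu y$, and that the others sum to at least $(k-1)\mu-\mu y$. These events are disjoint, and each implies $S_k\ge n$. By Chebyshev's inequality and $k\P(\tau>4\mu y)\to0$, each has probability at least $\frac12\P(\tau>4\mu y)$ for large $n$. Thus
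\[
\P(f_V\le\E f_V-c_1y)\ge cn\,y^{-r}(\ln y)^{-2}\ge c\,n^{1-r/2}(\ln n)^{-r-2}.
\]
Since $\sigma\le C\sqrt n$, the corresponding normal probability is at most $e^{-c(\ln n)^2}$.
\end{proof}

\subsection{Set approximation with random tessellations}

Let each $m_{i,s}$ have a density between $c_m>0$ and $c_M$ on $[0,1]^d$, and let $K\subseteq[0,1]^d$ be a Borel set. Complements, balls and neighbourhoods are taken within the cube. The volume of the Voronoi approximation of $K$ is
\[
\varphi(X)=\Vol\{w\in[0,1]^d:\text{ the point of }X\text{ nearest to }w\text{ lies in }K\}.
\]
Let $\partial K$ be the set of points whose every neighbourhood meets both $K$ and $K^c$ in positive volume, and let $\partial K^t$ be its closed $t$-neighbourhood. For $\beta>0$, put
\[
\omega_t(x)=t^{-d}\Vol\{y\in B(x,\beta t):\one_K(y)\ne\one_K(x)\}.
\]
We assume that, for some $0<\alpha<d$ and $S_+,\beta>0$,
\begin{equation}\label{eq:K}
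\Vol(\partial K^t)\le S_+t^\alpha\quad\text{for all }t>0,\qquad\liminf_{t\to0}\,t^{-\alpha}\int_{[0,1]^d}\omega_t(x)^2\,dx>0.
\end{equation}
The weak rolling ball condition of~\cite{LRP,HK} says that $\int_{\partial K^t}\omega_t^2\ge c\Vol(\partial K^t)$ for small $t$. Together with the two-sided bound on $\Vol(\partial K^t)$ assumed in~\cite[Theorem 4.2]{HK}, it implies~\eqref{eq:K}.

\begin{thm}\label{thm:vor}
Under these assumptions, for $n\ge n_0$,
\begin{gather*}
cn^{-1-\alpha/d}\le\Var\varphi(X)\le Cn^{-1-\alpha/d},\\
\dd(\varphi(X))\le C\Big(n^{-\frac12+\frac{\alpha}{2d}}+n^{1-\frac r2(1+\frac\alpha d)}\Big).
\end{gather*}
In particular, $\dd(\varphi(X))\le Cn^{-1/2+\alpha/(2d)}$ if $r\ge(3d-\alpha)/(d+\alpha)$.
\end{thm}

\begin{proof}
Since $\Vol(\partial K)=0$, the set $K$ differs by a null set from the set of points having a neighbourhood in which $K^c$ is null. Replace $K$ by the latter set. By connectedness, every segment from $K$ to $K^c$ now meets $\partial K$.

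Dilate everything by $n^{1/d}$, keeping the notation, and put $\varepsilon=n^{-\alpha/d}$. The functional becomes $f=n\varphi=\int_{E_n}I_w\,dw$, where $I_w$ indicates that the point nearest to $w$ lies in $K$. Ties are broken by the smallest index, and $*$ is an absent point. Let $\delta(x)$ be the distance from $x$ to $\partial K$. By~\eqref{eq:K}, $\P_z(\delta(X_i)\le t)\le C\varepsilon t^\alpha$. So, for each fixed $c>0$,
\begin{equation}\label{eq:layer}
\E_z\,e^{-c\,\delta(X_i)^d}\le C\varepsilon.
\end{equation}

\emph{The envelope.} In a $3$-admissible vector, let $R(w)$ be the distance from $w$ to the nearest point that is not frozen. By convexity, $\Vol(B(w,t)\cap E_n)\ge(t/\sqrt d)^d$ for $t$ up to the diameter of $E_n$. Hence $\P(R(w)\ge t)\le e^{-ct^d}$ for all $t\ge0$.

Whichever frozen points are deleted, the point nearest to $w$ lies in $B(w,R(w))$. If coordinate $i$ is frozen at $x$, then $D_iI_w$ therefore vanishes unless this ball contains $x$ and meets $\partial K$. In that case $2R(w)\ge\max(|w-x|,\delta(x))$. If coordinate $j$ is frozen at $y$, then $D_{ij}I_w\ne0$ requires in addition that the ball contain $y$, so that $2R(w)\ge|x-y|$. By Minkowski's integral inequality, we may take
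\[
a_i(x)=Ce^{-c\,\delta(x)^d},\qquad b_{ij}(x,y)=Ce^{-c\,\delta(x)^d-c|x-y|^d}.
\]
Given $X_i$, the sum $\sum_{j\ne i}e^{-c|X_i-X_j|^d}$ has independent terms in $[0,1]$ and bounded mean, and so has a bounded second moment. With~\eqref{eq:layer}, this gives
\[
A_i\le C\varepsilon,\qquad\bar a^2\le C\varepsilon,\qquad\Gamma^2\le Cn\varepsilon.
\]

\emph{The conditional variance.} As in~\cite{LRP,HK}, we use first order projections. With $k_i(x)=\E_z[D_if|X_i=x]$,
\begin{equation}\label{eq:first}
v(z)\ge\sum_i\Var_zk_i(X_i)\ge\sum_i\big(\E_zk_i(X_i)^2-A_i^2\big).
\end{equation}
Let $\omega(x)$ be the volume of $O_x=\{y\in B(x,\beta)\cap E_n:\one_K(y)\ne\one_K(x)\}$. Let $\lambda\le\beta$ be the radius of a full Euclidean ball of volume $\omega(x)/2$. Consider the event that exactly one of the other $n-1$ points lies in $B(x,3\beta)$, and that this point $y$ belongs to $O_x\setminus B(x,\lambda)$. Its probability is at least
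\[
(n-1)\frac{c_m\omega(x)}{2n}\Big(1-\frac Cn\Big)^{n-2}\ge c\,\omega(x).
\]
On this event, the point nearest to each $w\in B(x,\lambda/2)\cap E_n$ is $x$, and it becomes $y$ when $x$ is deleted. These $w$ have volume at least $c\,\omega(x)$. Moreover $D_iI_w$ is always nonnegative if $x\in K$, and always nonpositive otherwise. Therefore $|k_i(x)|\ge c\,\omega(x)^2$.

By~\eqref{eq:K}, $\int\omega^2\ge cn\varepsilon$, and $\omega$ vanishes outside $\{\delta\le\beta\}$, a set of volume at most $Cn\varepsilon$. The Cauchy--Schwarz inequality gives $\int\omega^4\ge cn\varepsilon$, and so $\E_zk_i(X_i)^2\ge c\varepsilon$. Since $A_i^2\le C\varepsilon^2$, \eqref{eq:first} yields $\bar v\ge cn\varepsilon$ for large $n$.

Theorem~\ref{thm:main} now gives $cn\varepsilon\le\Var f\le Cn\varepsilon$ and
\[
\dd(f)\le C\big((n\varepsilon)^{-1/2}+n^{1-r/2}\varepsilon^{r/2}\big).
\]
As $f=n\varphi$, these are the stated bounds.
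\end{proof}

\begin{rem}
The condition $r\ge(3d-\alpha)/(d+\alpha)$ always holds for $r=3$, and so for the finite chains of~\cite{HK}. For $\alpha=1$ the resulting rate is $n^{-(d-1)/(2d)}$, the one obtained in~\cite{LSY} for iid points, and in dimensions two and three it already follows from $(H_2)$. We do not prove a matching lower bound for this rate.
\end{rem}

\begin{thebibliography}{99}
\bibitem{BGT} V. Bentkus, F. G\"otze and A. Tikhomirov. Berry--Esseen bounds for statistics of weakly dependent samples. \emph{Bernoulli} 3 (1997), 329--349.
\bibitem{B1} E. Bolthausen. The Berry--Esseen theorem for functionals of discrete Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 54 (1980), 59--73.
\bibitem{B2} E. Bolthausen. Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10 (1982), 672--688.
\bibitem{Br} R. C. Bradley. Every ``lower psi-mixing'' Markov chain is ``interlaced rho-mixing''. \emph{Stochastic Process. Appl.} 72 (1997), 221--239.
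\bibitem{C} S. Chatterjee. A new method of normal approximation. \emph{Ann. Probab.} 36 (2008), 1584--1610.
\bibitem{CR} J.-R. Chazottes and F. Redig. Concentration inequalities for Markov processes via coupling. \emph{Electron. J. Probab.} 14 (2009). arXiv:0810.0097.
\bibitem{CGS} L. H. Y. Chen, L. Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
\bibitem{CXY} T. Cong, A. Xia and J. E. Yukich. Quantitative CLTs for geometric statistics of dependent marked point processes. arXiv:2606.27898, 2026.
\bibitem{GP} L. Goldstein and M. D. Penrose. Normal approximation for coverage models over binomial point processes. \emph{Ann. Appl. Probab.} 20 (2010), 696--721.
\bibitem{GM} S. Gou\"ezel and I. Melbourne. Moment bounds and concentration inequalities for slowly mixing dynamical systems. \emph{Electron. J. Probab.} 19 (2014). arXiv:1404.0645.
\bibitem{HK} C. Houdr\'e and G. Kerchev. Normal approximation for functions of hidden Markov models. \emph{Adv. Appl. Probab.} 54 (2022), 536--569. Statement numbers refer to arXiv:1912.12480.
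\bibitem{LRP} R. Lachi\`eze-Rey and G. Peccati. New Berry--Esseen bounds for functionals of binomial point processes. \emph{Ann. Appl. Probab.} 27 (2017), 1992--2031.
\bibitem{LSY} R. Lachi\`eze-Rey, M. Schulte and J. E. Yukich. Normal approximation for stabilizing functionals. \emph{Ann. Appl. Probab.} 29 (2019), 931--993.
\bibitem{LPS} G. Last, G. Peccati and M. Schulte. Normal approximation on Poisson spaces: Mehler's formula, second order Poincar\'e inequalities and stabilization. \emph{Probab. Theory Related Fields} 165 (2016), 667--723.
\bibitem{L} T. Lindvall. \emph{Lectures on the Coupling Method}. Wiley, 1992.
\bibitem{N} E. Nummelin. \emph{General Irreducible Markov Chains and Non-negative Operators}. Cambridge University Press, 1984.
\bibitem{SZ1} Q.-M. Shao and Z.-S. Zhang. Berry--Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. \emph{Ann. Probab.} 47 (2019), 61--108.
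\bibitem{SZ2} Q.-M. Shao and Z.-S. Zhang. Berry--Esseen bounds for functionals of independent random variables. \emph{Stochastic Process. Appl.} (2025).
\bibitem{WH} B. Williams and Y. Hafouta. Berry--Esseen bounds for statistics of non-stationary, $\phi$-mixing random variables. arXiv:2604.03712, 2026.
\end{thebibliography}

\end{document}
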